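\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[margin=0.9in]{geometry}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}

\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bo}{\mathbf{0}}
\newcommand{\ba}{\bm{\alpha}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cP}{\mathcal{P}_A}
\newcommand{\cH}{\mathcal{H}_k}

\begin{document}

\title{A Short Proof of Convergence Acceleration for\\
Sparse Probabilistic Richardson Extrapolation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A handful of inexpensive simulations can often be combined into an estimate
that is more accurate than any one of them. Oates, Howey and Karvonen recently
proposed a Gaussian process method of this kind, \emph{Sparse Probabilistic
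Richardson Extrapolation}, and bounded its error as a fixed design is scaled
towards the origin. However, their proof requires a native space, five lemmas
and two constrained minimisation problems. This paper derives the same theorem
in half a page, directly from the formula for the posterior mean. The error of
the method is shown to equal the error of classical Richardson extrapolation on
a function whose norm is at most that of the residual. The hypotheses are
unchanged and the constant is explicit. The companion theorem for smooth
kernels follows as well, under a weaker assumption on the polynomial basis.
\end{abstract}

\section{Introduction}

The output $f(\bx)$ of a simulator depends on discretisation parameters
$\bx \in \mathbb{R}^d$, such as step sizes and solver tolerances. Scientific
interest lies in the limit $f(\bo)$, which is usually too expensive to compute.
If $f$ is close to a polynomial near $\bo$, then one can fit that polynomial to
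a few affordable runs and read off its constant term. This idea goes back to
\citet{richardson}.

A statistical version, which also reports uncertainty, was given by
\citet{pre}, but its guarantees call for a number of runs that grows
super-exponentially in $d$. \citet{spre} removed this obstacle with
\emph{Sparse Probabilistic Richardson Extrapolation} (SPRE), a Gaussian process
method whose prior mean is a polynomial with few terms. Their main result
(Theorem~3 of that work) bounds the error of SPRE by a norm of the
non-polynomial part of $f$, with a constant that remains bounded as the design
contracts to $\bo$.

The difficulty lies in this uniformity. The kernel is only assumed to be
bounded, so the kernel matrix may degenerate as the design contracts, and the
weights that SPRE places on the data are hard to control. \citet{spre} deal
with this by adapting the \emph{power function} argument of scattered data
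approximation \citep[Chapter~11]{wendland}, in which those weights are
computed, shown to be optimal, and then compared with more tractable ones. This
prompts the question, \emph{can the theorem be proved without studying the
weights of SPRE at all?}

We show that it can. The posterior mean is a polynomial plus a kernel
expansion. Subtracting the kernel expansion from the non-polynomial part of $f$
does not increase its norm, and the error of SPRE is exactly the error that one
fixed Richardson rule commits on the difference. Each of these two facts takes
one line to verify. The ingredients are classical, and are credited in
Section~\ref{sec: discussion}; our contribution is to observe that they
suffice.

Section~\ref{sec: background} fixes the setting. Section~\ref{sec: results}
states the results and compares the new argument with the existing one, and
Section~\ref{sec: discussion} discusses related work. Complete proofs are given
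in Appendix~\ref{app: proofs}, and they use no result of \citet{spre}.

\section{Background}
\label{sec: background}

We work in the setting of \citet{spre}, which is summarised in
Section~\ref{subsec: setup}. The classical and the probabilistic extrapolation
methods are described in Sections~\ref{subsec: MRE} and~\ref{subsec: SPRE}.

\subsection{Set-Up}
\label{subsec: setup}

\subsubsection{Notation}

Fix an index set $A = \{\ba_1,\dots,\ba_m\} \subset \mathbb{N}_0^d$ with
$\ba_1 = \bo$. Write $\cP$ for the span of the monomials $\bx^{\ba}$,
$\ba \in A$, and collect these monomials in the vector
$\mathbf{v}(\bx) = [\bx^{\ba_j}]_{j=1}^m$. A design $X_n = \{\bx_i\}_{i=1}^n$
of distinct points is \emph{$\cP$-unisolvent} if the $n \times m$ matrix
$\bV_A(X_n) = [\bx_i^{\ba_j}]$ has rank $m$.

For a symmetric positive definite kernel $k$ on a set $\cX$, and for
$S \subseteq \cX$, let $\cH(S)$ be the reproducing kernel Hilbert space of the
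restriction of $k$ to $S \times S$. By definition $k(\cdot,\bx) \in \cH(S)$ and
$\langle u, k(\cdot,\bx) \rangle_{\cH(S)} = u(\bx)$ for all $u \in \cH(S)$ and
$\bx \in S$. The restriction to $S$ of an element of $\cH(\cX)$ belongs to
$\cH(S)$ \citep[Part~I, Section~5]{aronszajn}. This last fact serves only to
make the norm in Theorem~\ref{thm: main} well-defined.

\subsubsection{Standing Assumptions}

The simulator is a function $f : \cX \to \mathbb{R}$, where
$\bo \in \cX \subset \mathbb{R}^d$, and it is decomposed as
\begin{align}
f = p + R, \qquad p \in \cP . \label{eq: residual}
\end{align}
We call $R$ the \emph{residual}. In applications $R(\bx)$ is negligible
compared with $f(\bx) - f(\bo)$ as $\bx \to \bo$, but the proofs do not need
this. The set $\cX$ may be discrete or unbounded. A scaling $h \in (0,1]$ is
\emph{permissible} if $\cX_h := \{h\bx : \bx \in \cX\}$ is contained in $\cX$,
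and the scaled design is $X_n^h := \{h\bx_i\}_{i=1}^n$. Suprema and limits in
$h$ are taken over permissible scalings.

\subsection{Multivariate Richardson Extrapolation}
\label{subsec: MRE}

Let $X_n$ be $\cP$-unisolvent. The $m$ linear equations
$\bV_A(X_n)^\top \mathbf{w} = \mathbf{v}(\bo)$ have rank $m$, so they have a
solution $\mathbf{w} \in \mathbb{R}^n$. Fix any solution. The equations say
that
\begin{align}
\sum_{i=1}^n w_i \, \pi(\bx_i) = \pi(\bo) \qquad \text{for all } \pi \in \cP .
\label{eq: weights}
\end{align}
We refer to $\sum_{i=1}^n w_i f(h\bx_i)$ as the \emph{Richardson rule}; for
$n = m$ it is the classical estimate of $f(\bo)$. Its weights depend neither on
$h$ nor on a kernel. It is convenient to set
\begin{align*}
\bx_0 := \bo, \qquad w_0 := -1, \qquad \Lambda := \sum_{i=0}^n |w_i| .
\end{align*}

\subsection{Sparse Probabilistic Richardson Extrapolation}
\label{subsec: SPRE}

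SPRE uses a Gaussian process prior with covariance $k$ and a mean in $\cP$
whose coefficients have a flat prior. Given the values of $f$ on $X_n^h$, its
posterior mean is the universal kriging predictor
\citep[Equation~(5)]{spre}
\begin{align}
\mu_h(\bx) = \mathbf{k}(\bx)^\top \bK^{-1} \mathbf{f}
 + \big( \mathbf{v}(\bx) - \bV^\top \bK^{-1} \mathbf{k}(\bx) \big)^\top
   \hat{\bm{\beta}},
\qquad
\hat{\bm{\beta}} := (\bV^\top \bK^{-1} \bV)^{-1} \bV^\top \bK^{-1} \mathbf{f},
\label{eq: mean}
\end{align}
where $\bK := [k(h\bx_i,h\bx_j)]_{i,j=1}^n$,
$\mathbf{k}(\bx) := [k(\bx,h\bx_i)]_{i=1}^n$,
$\mathbf{f} := [f(h\bx_i)]_{i=1}^n$ and $\bV := \bV_A(X_n^h)$. The inverses
exist because $\bK$ is positive definite and the columns of $\bV$ are non-zero
multiples of those of $\bV_A(X_n)$. The SPRE estimate of $f(\bo)$ is
$\mu_h(\bo)$.

\section{Results}
\label{sec: results}

The error bounds are stated in Section~\ref{subsec: accel}, and
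Section~\ref{subsec: compare} explains which parts of the existing proof have
been eliminated.

\subsection{Convergence Acceleration}
\label{subsec: accel}

Our first result is Theorem~3 of \citet{spre}, with the constant made explicit.
It is proved in Appendix~\ref{app: main}.

\begin{theorem}[Convergence acceleration for SPRE]
\label{thm: main}
Suppose that $X_n \subset \cX$ is $\cP$-unisolvent, that the kernel $k$ on
$\cX$ is symmetric, positive definite and bounded, and that the residual in
\eqref{eq: residual} belongs to $\cH(\cX)$. Every permissible scaling $h$ then
satisfies
\begin{align}
\underbrace{|f(\bo) - \mu_h(\bo)|}_{\text{\normalfont error of SPRE}}
\; \leq \; C_{h,k} \, \|R\|_{\cH(\cX_h)} ,
\label{eq: main}
\end{align}
where
\begin{align}
C_{h,k} := \Bigg( \sum_{i,j=0}^n w_i w_j \, k(h\bx_i,h\bx_j) \Bigg)^{1/2}
\; \leq \; \Lambda \sup_{\bx \in \cX_h} k(\bx,\bx)^{1/2} .
\label{eq: constant}
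\end{align}
In particular,
$\sup_h C_{h,k} \leq \Lambda \sup_{\bx \in \cX} k(\bx,\bx)^{1/2} < \infty$.
\end{theorem}

\noindent The proof takes $u$ to be the residual minus the kernel part of
$\mu_h$, and checks that
\begin{align*}
\|u\|_{\cH(\cX_h)} \leq \|R\|_{\cH(\cX_h)}
\qquad \text{and} \qquad
\underbrace{f(\bo) - \mu_h(\bo)}_{\text{error of SPRE on $f$}}
= \underbrace{u(\bo) - \sum_{i=1}^n w_i u(h\bx_i)}_{\text{error of the
Richardson rule on $u$}} .
\end{align*}
Nothing is lost in the constant. The one obtained in the proof of
\citet{spre} is the right-hand side of \eqref{eq: constant} for one particular
solution of \eqref{eq: weights}, and Theorem~\ref{thm: main} holds for every
solution.

\begin{remark}[Only $n+1$ points matter]
The proof uses no property of $\cX_h$ except that it contains
$S := \{\bo\} \cup X_n^h$, so it also gives \eqref{eq: main} with
$\|R\|_{\cH(S)}$ on the right. Every function on the finite set $S$ lies in
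$\cH(S)$, so this version needs no assumption on $R$. For the white noise
kernel $k(\bx,\by) = \sigma^2 \delta_{\bx,\by}$ we have
$C_{h,k} \leq \sigma \Lambda$ and
$\|R\|_{\cH(S)}^2 = \sigma^{-2} \sum_{\bx \in S} R(\bx)^2$, whence
\begin{align*}
|f(\bo) - \mu_h(\bo)| \leq \Lambda \sqrt{n+1} \, \max_{\bx \in S} |R(\bx)| .
\end{align*}
This is the rate of classical Richardson extrapolation, which
\citet[Proposition~1]{spre} recover for a dyadic domain and a residual with
$|R(\bx)| \asymp \|\bx\|^a$.
\end{remark}

For a smooth kernel the constant is not only bounded but small. This can be
read off from \eqref{eq: constant}, as shown in Appendix~\ref{app: smooth}:

\begin{theorem}[Further acceleration for smooth kernels]
\label{thm: smooth}
In addition to the hypotheses of Theorem~\ref{thm: main}, suppose that
$\{\ba : |\ba| < s\} \subseteq A$ for a real number $s > 0$. Suppose also that
$k(\bx,\by) = \phi(\bx - \by)$, and that there are constants $M, \delta > 0$
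and a polynomial $T$ of degree less than $2s$ such that
\begin{align}
|\phi(\bz) - T(\bz)| \leq M \|\bz\|^{2s}
\qquad \text{whenever } \|\bz\| \leq \delta . \label{eq: taylor}
\end{align}
Then $C_{h,k} = O(h^s)$ as $h \to 0$.
\end{theorem}

\noindent Condition \eqref{eq: taylor} holds, by Taylor's theorem, if $\phi$
has $2s$ continuous derivatives at $\bo$. Theorem~\ref{thm: smooth} therefore
contains Theorem~4 of \citet{spre}, where $A$ is required to contain every
index with $|\ba| < 2s$. (The case $s = 0$ is Theorem~\ref{thm: main}.) It also
applies to rough kernels. For $\phi(\bz) = \exp(-\|\bz\|)$ one may take
$s = \frac12$ and $T = 1$, so that $C_{h,k} = O(h^{1/2})$ for every index set.

\begin{remark}[The low-order monomials are needed]
The assumption on $A$ in Theorem~\ref{thm: smooth} cannot be replaced by
$T \in \cP$. Take $\cX = [0,1]$, $A = \{0,2\}$, $X_n = \{\frac12,1\}$ and
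$\phi(z) = e^{-z^2}$, so that \eqref{eq: taylor} holds with $s = 2$ and
$T(z) = 1 - z^2 \in \cP$. The only solution of \eqref{eq: weights} is
$(w_1,w_2) = (\frac43,-\frac13)$, and
\begin{align*}
C_{h,k}^2 = 2h^2 (w_1 x_1 + w_2 x_2)^2 + O(h^4) = \tfrac29 h^2 + O(h^4) .
\end{align*}
Since $n = m$, the weights of SPRE are $(w_1,w_2)$ and $C_{h,k}$ is its power
function at $0$, which Lemma~6 of \citet{spre} would bound by $O(h^2)$. That
lemma is thus stated too generally. The two cases of it that are used for their
Theorems~3 and~4 are not affected.
\end{remark}

\subsection{Comparison with the Power Function Argument}
\label{subsec: compare}

The only earlier proof of Theorem~\ref{thm: main} known to us is that of
\citet[Appendices~B.1.2, B.1.3 and~B.3]{spre}. It proceeds as follows:
\begin{enumerate}
\item[(i)] Construct the native space $\cP + \cH(\cX)$, with a semi-norm, a
projection and a modified reproducing property, and identify $\mu_h$ as the
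interpolant of minimal semi-norm (Lemma~3).
\item[(ii)] Write $\mu_h(\bo)$ as a weighted sum of the data, and verify that
its weights are exact on $\cP$.
\item[(iii)] Bound the error by the power function, and express the square of
the latter as a quadratic function of those weights (Lemmas~4 and~5).
\item[(iv)] Show, by Lagrange multipliers, that the weights minimise this
quadratic function among all exact weights (Lemma~6).
\item[(v)] Compare them with exact weights that are bounded uniformly in $h$,
supplied by the Hahn--Banach theorem (Lemmas~2 and~6).
\end{enumerate}
Known tools allow some of this to be trimmed. Step (i) can be bypassed by
working in $\cH(\cX_h)$, and in (v) a single weight vector serves for all $h$,
as for the scalable stencils of \citet{stencils}. Even in this shortest form,
the argument must introduce the weights of SPRE and prove, or cite, their
optimality in (iv).

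The proof in Appendix~\ref{app: main} does neither. It contains no minimisation
problem, and the weights of SPRE, the power function and the posterior variance
never appear. Their role is taken by the single line \eqref{eq: orthogonal}.
The only properties of the posterior mean that are used are the two linear
equations \eqref{eq: system}.

\section{Discussion}
\label{sec: discussion}

Theorem~\ref{thm: main} holds for a simple reason. SPRE amounts to Richardson
extrapolation after a correction of the residual, and the correction cannot
increase the norm of the residual, however badly conditioned the kernel matrix
may be.

\paragraph{Related Work}

Theorem~\ref{thm: main} is due to \citet{spre}, as is
Theorem~\ref{thm: smooth} in its original form, and the invariance of $\cP$
under scaling is already central to their Lemma~2. Their argument belongs to a
line of work based on optimal weights, which includes \citet{sard},
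\citet{wu}, \citet{differentiation} and \citet{davydov}. The equations
\eqref{eq: system} are the usual ones for kernel interpolation with a
polynomial part; for the Gaussian process formulation see
\citet[Theorem~2.5]{bayessard}.

The orthogonality \eqref{eq: orthogonal} is a form of the classical
orthogonality between a spline interpolant and its error
(\citealp{golomb}; \citealp[Chapter~10]{wendland}), and is dual to the
optimality of the weights. Combining it with a bound for functions that vanish
on the design is the strategy of \citet{duchon} and \citet{narcowich}. Those
works concern Sobolev spaces and space-filling designs, where the second step
requires substantial analysis. Here the design has a fixed shape and the error
is needed at one point, so the second step reduces to \eqref{eq: weights}. The
reuse of one set of exact weights at every scale is inherent in Richardson's
method and is studied systematically by \citet{stencils}, who also use the
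cancellation of polynomial terms on which Appendix~\ref{app: smooth} relies.

\paragraph{Future Research Directions}

Theorem~\ref{thm: main} takes the index set as given, whereas in practice it is
selected from the data. The constant \eqref{eq: constant} depends on $A$ only
through the weights $\mathbf{w}$, which can be computed before any simulation
is run, and this may be helpful in an analysis of the selection step. It would
also be useful to characterise the kernels and residuals for which the norm
$\|R\|_{\cH(\cX_h)}$ decays at a prescribed rate.

\appendix

\section{Proofs}
\label{app: proofs}

Theorem~\ref{thm: main} is proved in Appendix~\ref{app: main} and
Theorem~\ref{thm: smooth} in Appendix~\ref{app: smooth}. No preliminary lemmas
are needed.

\subsection{Proof of Theorem~\ref{thm: main}}
\label{app: main}

\begin{proof}
All functions are restricted to $\cX_h$, which contains $\bo$ and $X_n^h$, and
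inner products and norms are those of $\cH(\cX_h)$. With
$\mathbf{c} := \bK^{-1}(\mathbf{f} - \bV \hat{\bm{\beta}})$, formula
\eqref{eq: mean} reads
\begin{align*}
\mu_h = q + g, \qquad
q := \mathbf{v}(\cdot)^\top \hat{\bm{\beta}} \in \cP, \qquad
g := \sum_{i=1}^n c_i \, k(\cdot,h\bx_i) ,
\end{align*}
and the definitions of $\mathbf{c}$ and $\hat{\bm{\beta}}$ give
\begin{align}
\bK \mathbf{c} + \bV \hat{\bm{\beta}} = \mathbf{f},
\qquad \bV^\top \mathbf{c} = \bo . \label{eq: system}
\end{align}
Put $u := R - g \in \cH(\cX_h)$ and $\pi := q - p \in \cP$, so that
$f - \mu_h = u - \pi$. The first equation in \eqref{eq: system} says that
$\mu_h = f$ on $X_n^h$. Hence $u = \pi$ on $X_n^h$, and we use this twice.

First, by the reproducing property and the second equation in
\eqref{eq: system},
\begin{align}
\langle u, g \rangle = \sum_{i=1}^n c_i \, u(h\bx_i)
 = \sum_{i=1}^n c_i \, \pi(h\bx_i) = 0 . \label{eq: orthogonal}
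\end{align}
Since $R = u + g$, it follows that $\|u\| \leq \|R\|$.

Second, the polynomial $\bx \mapsto \pi(h\bx)$ belongs to $\cP$, so
\eqref{eq: weights} gives
$\pi(\bo) = \sum_{i=1}^n w_i \pi(h\bx_i) = \sum_{i=1}^n w_i u(h\bx_i)$.
Therefore
\begin{align*}
f(\bo) - \mu_h(\bo) = u(\bo) - \sum_{i=1}^n w_i \, u(h\bx_i)
 = - \Big\langle u , \; \sum_{i=0}^n w_i \, k(\cdot,h\bx_i) \Big\rangle .
\end{align*}
The last sum has norm $C_{h,k}$, by the reproducing property, so
Cauchy--Schwarz and $\|u\| \leq \|R\|$ yield \eqref{eq: main}. Applying the
triangle inequality to the same sum, with
$\|k(\cdot,\bx)\| = k(\bx,\bx)^{1/2}$, yields the inequality in
\eqref{eq: constant}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm: smooth}}
\label{app: smooth}

\begin{proof}
The polynomial $T(h\bx - h\by)$ is a linear combination of products
$\bx^{\ba} \by^{\bm{\gamma}}$ with $|\ba| + |\bm{\gamma}| < 2s$. In each
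product at least one of the two indices has order less than $s$, and so belongs
to $A$. By \eqref{eq: weights}, the corresponding factor of
\begin{align*}
\sum_{i,j=0}^n w_i w_j \, \bx_i^{\ba} \bx_j^{\bm{\gamma}}
 = \Bigg( \sum_{i=0}^n w_i \, \bx_i^{\ba} \Bigg)
   \Bigg( \sum_{j=0}^n w_j \, \bx_j^{\bm{\gamma}} \Bigg)
\end{align*}
vanishes. Thus $\sum_{i,j=0}^n w_i w_j T(h\bx_i - h\bx_j) = 0$. Let
$D := \max_{0 \leq i,j \leq n} \|\bx_i - \bx_j\|$. Whenever $hD \leq \delta$,
condition \eqref{eq: taylor} gives
\begin{equation*}
C_{h,k}^2 = \sum_{i,j=0}^n w_i w_j \, (\phi - T)(h\bx_i - h\bx_j)
 \leq M \Lambda^2 D^{2s} h^{2s} . \qedhere
\end{equation*}
\end{proof}

\end{document}
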